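\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EG}{\mathrm{E}_G}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\fp}{\mathfrak{p}}

\begin{document}

\title[Concentration radii of $1$-Lipschitz maps]
{Concentration radii of $1$-Lipschitz maps into negatively curved
manifolds and symmetric spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
By a theorem of Funano, a $1$-Lipschitz map from a space with exponential
or Gaussian concentration to an $m$-dimensional Hadamard manifold
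concentrates within a radius of order $\sqrt m$. For fixed concentration
constants, we lower this radius to $\frac12\log m+O(1)$ when the curvature
is at most $-1$. We lower it to $O(k^{5/6}+\sqrt k\log m)$ when the target
is an irreducible symmetric space of non-compact type with rank $k$ and
minimal curvature $-1$. Sources with Gaussian concentration attain both
bounds, the second one in every such symmetric space. For closed manifolds
with a given lower bound on the first eigenvalue, we find the optimal form
of Gromov's variance inequality, up to a universal factor, for every
symmetric Hadamard target.
\end{abstract}

\maketitle

\section{Introduction and statement of the main results}

This paper is about the effect of the curvature of the target on the
concentration of $1$-Lipschitz maps. The source is an \emph{mm-space} $X$,
that is, a complete separable metric space carrying a Borel probability
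measure $\mu_X$. The target is an $m$-dimensional Hadamard manifold $N$. If
$f:X\to N$ has finite second moment, its \emph{expectation} $\E(f)$ is the
center of mass of $f_*(\mu_X)$. Closed Riemannian manifolds are assumed to
be connected and carry their normalized volume.

Let $M$ be a closed manifold with first non-zero eigenvalue $\lambda_1(M)$.
Gromov (\cite[Section $3\frac12.41$]{gromov}, \cite[Section 13]{gromovcat})
showed that all $1$-Lipschitz maps $f:M\to N$ satisfy
\begin{align}\label{gromov}
 \int_M d_N(f(x),\E(f))^2\,d\mu_M(x)\le m/\lambda_1(M),
\end{align}
and he asked for exponential or Gaussian tail bounds. Funano \cite{funano}
obtained them in terms of the \emph{concentration function}
$\alpha_X(r):=\sup\{\mu_X(X\setminus A_r)\mid\mu_X(A)\ge1/2\}$, where $A_r$
is the open $r$-neighborhood of the Borel set $A$. Suppose that
\begin{align}\label{conc}
 \alpha_X(r)\le C_Xe^{-c_Xr^p}\qquad(r>0).
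\end{align}
Then \cite[Theorem 1.1]{funano} gives
\begin{align}\label{funano}
 \mu_X(d_N(f,\E(f))\ge r)\le
 \begin{cases}Ae^{-c_Xr/\sqrt{2m}}&\text{if }p=1,\\
 Ae^{-c_Xr^2/(8m)}&\text{if }p=2,\end{cases}
\end{align}
with an explicit $A$ that is bounded in terms of $C_X$. For $p=2$ there is
also the Gaussian tail comparison of Ledoux and Oleszkiewicz \cite{ledole},
and now the convex order comparison of van Handel \cite{vh}. These results,
like those of \cite{funano2}, reach $N$ through a reduction to $\R^m$. The
curvature is lost in that step, and the resulting radius has order
$\sqrt m$ for every $N$.

Our statements use two definitions. We put
\begin{align*}
 \sigma_X^2:=\sup\{\Var(u)\mid u:X\to\R\text{ is $1$-Lipschitz}\},
\end{align*}
which is the spread constant of \cite{abs}. We have
$\sigma_M^2\le1/\lambda_1(M)$, and (\ref{conc}) implies
$\sigma_X^2\le2C_X\Gamma(1+2/p)c_X^{-2/p}$ for any $p>0$ (Lemma
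\ref{basic}). We say that $f:X\to N$ \emph{concentrates with radius $R$} if
\begin{align*}
 \mu_X(d_N(f,\E(f))\ge R+r)\le\alpha_X(r)\qquad\text{for all }r>0.
\end{align*}
The letters $C$ and $c$ denote positive universal constants, which may
change from line to line.

\begin{thm}\label{thmA}
Let $X$ be an mm-space with $\sigma_X\le\sigma$, where $0<\sigma<\infty$.
Let $N$ be an $m$-dimensional Hadamard manifold with sectional curvature at
most $-\kappa^2$, where $\kappa\ge0$. Then every $1$-Lipschitz map
$f:X\to N$ concentrates with radius
\begin{align*}
 \kappa^{-1}\arsinh(\kappa\sigma\sqrt m)+6\sigma.
\end{align*}
For $\kappa=0$ the first term is read as $\sigma\sqrt m$.
\end{thm}

The case $\kappa=0$ is a routine consequence of Gromov's argument, and it
implies (\ref{funano}) up to the value of $A$ (Remark \ref{compare}). The
content of the theorem is the case $\kappa>0$.

A symmetric space of higher rank contains flats, so Theorem \ref{thmA} gains
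nothing there. Our principal result treats these spaces. We put
\begin{align*}
 R_{m,k}(\sigma):=\sigma\sqrt k+\sqrt k\log\big(1+\sigma\sqrt{m/k}\big)
 +\min\{\sigma k,\ \sigma^{2/3}k^{5/6}\}.
\end{align*}

\begin{thm}\label{thmB}
Let $N$ be an irreducible symmetric space of non-compact type with dimension
$m$ and rank $k$, scaled so that its minimal sectional curvature is $-1$.
Let $0<\sigma<\infty$.
\begin{enumerate}
\item If $X$ is an mm-space with $\sigma_X\le\sigma$, then every
$1$-Lipschitz map $f:X\to N$ concentrates with radius
$C(R_{m,k}(\sigma)+\sigma k^{2/3})$. In particular, it concentrates with
radius $CR_{m,k}(\sigma)$ if $\sigma\le\sqrt k$.
\item If $M$ is a closed Riemannian manifold with
$\lambda_1(M)\ge\sigma^{-2}$, then every $1$-Lipschitz map $f:M\to N$
concentrates with radius $CR_{m,k}(\sigma)$, and
\begin{align*}
 \int_Md_N(f,\E(f))^2\,d\mu_M\le CR_{m,k}(\sigma)^2.
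\end{align*}
\end{enumerate}
\end{thm}

The lower bounds hold under a stronger hypothesis on the source. We say that
a closed manifold $M$ satisfies $LS(\sigma)$ if
\begin{align*}
 \Ent(\psi):=\int_M\psi\log\psi\,d\mu_M
 \le\frac{\sigma^2}2\int_M\frac{|\nabla\psi|^2}{\psi}\,d\mu_M
\end{align*}
for all smooth positive probability densities $\psi$. This implies
$\lambda_1(M)\ge\sigma^{-2}$ and
$\alpha_M(r)\le\min\{e^{-r/(3\sigma)},e^{-r^2/(8\sigma^2)}\}$
(\cite[Sections 3.1 and 5.1]{ledoux}).

\begin{thm}\label{thmC}
Let $\sigma>0$. In each of the following cases there are a closed manifold
$M$ satisfying $LS(\sigma)$ and a $1$-Lipschitz map $f:M\to N$ with the
stated property.
\begin{enumerate}
\item If $N$ is the Hadamard manifold of constant curvature $-\kappa^2$ and
dimension $m\ge2$, then
$d_N(f,\E(f))\ge\kappa^{-1}\arsinh(\kappa\sigma\sqrt m)-\sigma$ everywhere.
\item If $N$ is any space as in Theorem \ref{thmB}, then
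$d_N(f,\E(f))\ge cR_{m,k}(\sigma)$ on a set of measure at least $1/2$.
\end{enumerate}
\end{thm}

Since $k^2\le Cm$ for irreducible spaces, we obtain the following in the
setting of \cite{funano}.

\begin{cor}\label{cor}
Let $X$ satisfy $(\ref{conc})$ for some $p>0$, and let $f$ be a
$1$-Lipschitz map from $X$ to an $m$-dimensional Hadamard manifold $N$. Then
\begin{align*}
 \mu_X(d_N(f,\E(f))\ge R+r)\le C_Xe^{-c_Xr^p}\qquad(r>0)
\end{align*}
in the following cases, where $A$ depends only on $C_X$, $c_X$ and $p$.
\begin{enumerate}
\item $N$ has curvature at most $-1$, and $R=\frac12\log m+A$.
\item $N$ is as in Theorem \ref{thmB}, and
$R=A(k^{5/6}+\sqrt k\log m)\le CAm^{5/12}$.
\end{enumerate}
If $p\in\{1,2\}$ and $C_X\ge1$, both radii are optimal apart from the value
of $A$. The exponent $5/12$ is attained by $SL(n,\R)/SO(n)$.
\end{cor}

Like Ledoux and Oleszkiewicz, we test a map against functions indexed by a
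Gaussian vector, but our functions are not linear in the tangent space. For
Theorem \ref{thmA} they are modeled on signed distances to hyperbolic
hyperplanes. For Theorem \ref{thmB} they come from a modified matrix
logarithm, which merges clusters of eigenvalues. Theorem \ref{thmC} (2)
rests on a logarithmic Sobolev inequality on $SO(n)$ that involves only
rotations of nearby coordinates (Proposition \ref{band}). We derive it from
Busemann's intersection inequality.

In Section \ref{sec4} we apply the theorems to reducible symmetric spaces
and compare them with earlier work. For general mm-spaces with
$\sigma>\sqrt k$, a factor of at most $Ck^{1/6}$ remains between our upper
and lower bounds (Remark \ref{gap}).

\section{Preliminaries}

\subsection{Concentration of $1$-Lipschitz functions}

\begin{lem}[{cf.~\cite[Section 1.3]{ledoux}}]\label{basic}
Let $u:X\to\R$ be $1$-Lipschitz with a median $m_u$, and let $r>0$. Then
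$\mu_X(u\ge m_u+r)\le\alpha_X(r)$. Moreover,
\begin{align*}
 \sigma_X^2\le4\int_0^\infty t\alpha_X(t)\,dt
 \qquad\text{and}\qquad\alpha_X(r)\le2\sigma_X^2/r^2.
\end{align*}
\end{lem}

\begin{proof}
We have $u<m_u+r$ on the $r$-neighborhood of $\{u\le m_u\}$, which gives the
first claim. Applying it to $\pm u$ and integrating, we get the second. If
$\mu_X(A)\ge1/2$, the function $d_X(\cdot,A)$ has variance at least
$r^2\mu_X(A)\mu_X(X\setminus A_r)$. This gives the third.
\end{proof}

Thus $f$ concentrates with radius $R$ as soon as a median of $d_N(f,\E(f))$
is at most $R$.

\subsection{Expectation of a map to an Hadamard manifold}

A point $o\in N$ equals $\E(f)$ if and only if
$\int_X\exp_o^{-1}(f)\,d\mu_X=0$ (see \cite[Section 2.2]{funano}). In
particular, the expectation may be computed in any complete totally geodesic
submanifold that contains the image of $f$.

Let $\sigma_X\le\sigma$, let $f$ be $1$-Lipschitz, and let $o=\E(f)$. We
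write
\begin{align*}
 Y:=\exp_o^{-1}\circ f,\qquad\rho:=|Y|=d_N(f,o),\qquad\theta:=Y/|Y|,
\end{align*}
where $\theta$ is a fixed unit vector on $\{Y=0\}$. As Gromov observed, $Y$
is $1$-Lipschitz and has mean zero. Hence, for every unit vector
$e\in T_oN$,
\begin{align}\label{flat}
 \int_X\langle e,Y\rangle^2d\mu_X\le\sigma^2,\qquad
 \int_X\rho^2\,d\mu_X\le m\sigma^2.
\end{align}

\subsection{Matrix models of symmetric spaces}

Let $\cS_n$ be the space of real symmetric $n\times n$ matrices. We write
$|\cdot|$ for the Hilbert--Schmidt norm and $\|\cdot\|$ for the operator
norm. Let $\cP_n$ be the manifold of positive definite matrices, in which a
tangent vector $\dot P$ at $P$ has length $|P^{-1/2}\dot PP^{-1/2}|$. We use
the following standard facts (\cite{bhatia1,bhatia2}).

The space $\cP_n$ is an Hadamard manifold with curvature in $[-1/2,0]$, and
$\exp_I^{-1}$ is the matrix logarithm. Inversion is an isometry, and
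$d(P,Q)\le s$ implies $Q\le e^sP$. The ordered list of eigenvalues is a
$1$-Lipschitz function on $(\cS_n,|\cdot|)$, and so is $B\mapsto\phi(B)$ for
any $1$-Lipschitz $\phi:\R\to\R$. Finally, let $\phi$ be smooth and let
$P=e^B$ move along a curve. In an orthonormal eigenbasis of $B$ with
eigenvalues $\beta_i$, the Daleckii--Krein formula reads
\begin{align}\label{dk}
 \Big(\frac d{dt}\phi(B)\Big)_{ij}=c_{ij}\,(P^{-1/2}\dot PP^{-1/2})_{ij},
 \qquad c_{ij}:=\frac{\phi(\beta_i)-\phi(\beta_j)}
 {2\sinh((\beta_i-\beta_j)/2)},
\end{align}
with $c_{ij}=\phi'(\beta_i)$ if $\beta_i=\beta_j$.

By a \emph{copy} of a space we mean a totally geodesic submanifold that is
homothetic to it with a ratio in $[c,C]$.

\begin{lem}\label{model}
With finitely many exceptions, each $N$ as in Theorem \ref{thmB} has the
following properties.
\begin{enumerate}
\item $N$ has a copy $\exp\fp\subset\cP_n$, where $\fp\subset\cS_n$ is a
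linear space of matrices of rank at most $q$. Here $k\le q\le Ck$ and
$2q\le n\le Cm/k$.
\item If $k\ge2$, then $N$ contains a copy of $\{P\in\cP_k\mid\det P=1\}$.
\item Either $m\le Ck^2$, or $N$ contains a copy of
$SO_0(k,l)\cap\cP_{k+l}$ for some $l\ge\max\{k,3\}$ with $m\le4kl$.
\end{enumerate}
\end{lem}

\begin{proof}
By Cartan's classification (\cite[Chapter X]{helgason}), all but finitely
many $N$ belong to one of the groups
\begin{gather*}
 SL(j,\R),\ SL(j,\mathbb C),\ SL(j,\mathbb H),\ Sp(j,\R),\
 Sp(j,\mathbb C),\ SO(j,\mathbb C),\ SO^*(2j),\\
 SO_0(k,l),\ SU(k,l),\ Sp(k,l)\qquad(l\ge k).
\end{gather*}
Regard the defining representation as a real one. The group is then closed
under transposition, and its orbit through $I$ is the totally geodesic
submanifold $\exp\fp$, where $\fp$ is the symmetric part of its Lie algebra.
This orbit is homothetic to $N$ by irreducibility.

In the first line, the size of the matrices is comparable to $k$, and $m$ is
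comparable to $k^2$. In the second line, $m=\beta kl$ with $\beta=1,2,4$,
the matrices have size $\beta(k+l)$, and $\fp$ consists of off-diagonal
block matrices of rank at most $2\beta k$. Adding zero rows and columns
makes $n\ge2q$.

Each group contains $SL(k,\R)$, either as a diagonal block or acting on a
pair of dual isotropic subspaces. In a suitable orthonormal basis,
$g\in SL(k,\R)$ is represented by an identity block together with between
one and eight blocks equal to $g$ or $(g^T)^{-1}$. The groups in the second
line also contain $SO_0(k,l)$, repeated in $\beta$ blocks. This gives (2)
and (3) for the induced metric, after we discard finitely many spaces. It
also shows that $\exp\fp$ contains a totally geodesic hyperbolic plane of
curvature at most $-c$. The minimal curvature of $\exp\fp$ therefore lies in
$[-1/2,-c]$, so the ratio of the homothety lies in $[c,C]$.
\end{proof}

The function $R_{m,k}$ is increasing, and
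$R_{m,k}(a\sigma)\le aR_{m,k}(\sigma)$ for $a\ge1$. Passing to a copy thus
changes only the constants in Theorems \ref{thmB} and \ref{thmC} (2).

\section{Proof of the main theorems}

Below, $G$ is a standard Gaussian vector in the Euclidean space under
consideration, and $\EG$ is the expectation with respect to $G$.

\subsection{Negatively curved targets}

\begin{proof}[Proof of Theorem \ref{thmA}]
Put $\bar\rho:=\int\rho\,d\mu_X$. A median of $\rho$ is at most
$\bar\rho+\sigma$, so it suffices to prove
$\bar\rho\le\kappa^{-1}\arsinh(\kappa\sigma\sqrt m)+5\sigma$. This follows
from (\ref{flat}) if $\kappa=0$ or $m\le2$. After rescaling, we may
therefore assume that $\kappa=1$, $m\ge3$ and $\bar\rho>2\sigma$.

For the moment, regard $(\rho,\theta)$ as polar coordinates on $N$ about
$o$. For $e\in T_oN$ let $u_e:=\langle e,\theta\rangle\sinh\rho$. By Rauch's
theorem, $\|d\theta\|\le1/\sinh\rho$, whence
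\begin{align*}
 |\nabla u_e|^2\le\langle e,\theta\rangle^2\cosh^2\rho
 +|e|^2-\langle e,\theta\rangle^2=|e|^2+u_e^2.
\end{align*}
So $\arsinh u_e$ is $\max\{1,|e|\}$-Lipschitz. Let $v_G:X\to\R$ be its
composition with $f$ for $e=G/\sqrt m$. Then
\begin{align}\label{a1}
 \EG\Var(v_G)\le\sigma^2\EG\max\{1,|G|^2/m\}\le\sigma^2(1+m^{-1/2}).
\end{align}

For fixed $x$, the variable $v_G(x)$ is an odd function of
$\langle G,\theta(x)\rangle$. Put $H(x):=(\EG v_G(x)^2)^{1/2}$. By
Gebelein's inequality \cite{gebelein}, the correlation of functions of two
jointly Gaussian variables is at most the absolute value of the correlation
of the variables. Hence
\begin{align*}
 \EG v_G(x)v_G(x')\le|\langle\theta(x),\theta(x')\rangle|\,H(x)H(x').
\end{align*}
Since $\bar\rho\,\theta=Y-(\rho-\bar\rho)\theta$, it follows from
(\ref{flat}) that $\langle\theta(x),\theta(x')\rangle$ has norm at most
$2\sigma/\bar\rho$ in $L^2(\mu_X\times\mu_X)$. The Cauchy--Schwarz
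inequality now gives
\begin{align}\label{a2}
 \EG\Var(v_G)\ge(1-2\sigma/\bar\rho)\int_XH^2\,d\mu_X.
\end{align}

We next bound $H$ from below. The function
\begin{align*}
 \chi(t):=\frac{\arsinh^2\sqrt t}{t}
 =\Big(\int_0^1(1+ts^2)^{-1/2}ds\Big)^2
\end{align*}
is convex. Put $a:=m^{-1/2}\sinh\rho$, and let $\gamma_1$ be the standard
Gaussian measure on $\R$. Jensen's inequality for the probability measure
$\xi^2d\gamma_1(\xi)$ yields
\begin{align*}
 H^2=a^2\int_\R\chi(a^2\xi^2)\,\xi^2d\gamma_1(\xi)\ge a^2\chi(3a^2)
 =\tfrac13\arsinh^2\big(\sqrt{3/m}\,\sinh\rho\big).
\end{align*}
The right-hand side is convex in $\rho$ because $3/m\le1$. By (\ref{a1}),
(\ref{a2}) and Jensen's inequality,
\begin{align*}
 \arsinh\big(\sqrt{3/m}\,\sinh\bar\rho\big)\le\sqrt3\,\eta\sigma,\qquad
 \eta:=\Big(\frac{1+m^{-1/2}}{1-2\sigma/\bar\rho}\Big)^{1/2}\ge1.
\end{align*}
Thus $\sinh\bar\rho\le\eta\sigma\sqrt m\,e^{\sqrt3\eta\sigma}$. For
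$t,y\ge0$ we have $\arsinh(e^ty)\le t+\arsinh y$ and
$\arsinh(\eta y)\le\eta\arsinh y$. Therefore
$\bar\rho\le\eta(\arsinh(\sigma\sqrt m)+\sqrt3\sigma)$, and
\begin{align*}
 \bar\rho-2\sigma\le\bar\rho\,(1-2\sigma/\bar\rho)^{1/2}
 &\le\Big(1+\frac1{2\sqrt m}\Big)
 \big(\arsinh(\sigma\sqrt m)+\sqrt3\sigma\big)\\
 &\le\arsinh(\sigma\sqrt m)+3\sigma.\qedhere
\end{align*}
\end{proof}

\subsection{Symmetric targets}

The first lemma lets us use functions whose oscillation on a ball is small
only on average. A similar use of Gaussian projections occurs in the study
of vertex expansion \cite{lrv}.

\begin{lem}\label{local}
Let $\sigma_X\le\sigma$, let $f:X\to N$ be $1$-Lipschitz, and let $o=\E(f)$.
Let $F$ be a continuous map from $N$ to a Euclidean space containing $T_oN$.
Suppose that $\delta,w>0$ satisfy $|F-\exp_o^{-1}|\le\delta$ and
\begin{align*}
 \EG\sup_{z:\,d_N(y,z)\le20\sigma}|\langle G,F(z)-F(y)\rangle|\le w
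 \qquad\text{for all }y\in N.
\end{align*}
Then every median $m_\rho$ of $\rho$ is at most $2\sigma+2\delta+400w$.
\end{lem}

\begin{proof}
Denote the supremum by $\omega(G,y)$, and put $Z:=F\circ f$. By Lemma
\ref{basic}, $\alpha_X(20\sigma)\le1/200$. Fix $G$ and a median $m_g$ of
$g:=\langle G,Z\rangle$. Outside a set of measure at most $1/100$, a point
$x$ lies within $20\sigma$ of both $\{g\le m_g\}$ and $\{g\ge m_g\}$. For
such a point, $|g(x)-m_g|\le\omega(G,f(x))$.

Now let $x,x'$ have law $\mu_X$, with $x,x',G$ independent. By the above and
Markov's inequality, the event $|\langle G,Z(x)-Z(x')\rangle|>200w$ has
probability at most $4/100$. Given $x,x'$ with $|Z(x)-Z(x')|>400w$, its
probability exceeds $1/2$. So $|Z(x)-Z(x')|>400w$ has probability at most
$8/100$. By (\ref{flat}), the event $\langle\theta(x),Y(x')\rangle>2\sigma$
has probability at most $1/4$. Hence some pair with $\rho(x)\ge m_\rho$
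avoids these last two events. For this pair,
$m_\rho-2\sigma\le|Y(x)-Y(x')|\le2\delta+400w$.
\end{proof}

We shall build $F$ by modifying eigenvalues. Fix $q\in\mathbb N$ and
$t_0,\tau>0$, and put
\begin{align*}
 \mathcal C:=\{a\in\R^q\mid0\le a_1\le\dots\le a_q\},\qquad
 v_i:=t_0+\tau i\quad(1\le i\le q).
\end{align*}
For $a\in\mathcal C$, let $\Phi(a)$ be the point of $\mathcal C$ nearest to
$a-v$. This is the proximal map of the sorted $\ell^1$-norm known in
statistics \cite{slope}. It is $1$-Lipschitz, and
$|\Phi(a)-a|\le|v|\le\sqrt q\,(t_0+\tau q)$.

\begin{lem}\label{shrink}
For each $a\in\mathcal C$ there is an open set $T_a\subset(t_0,a_q)$,
possibly empty, with the following properties.
\begin{enumerate}
\item The function $\phi_a(t):=\int_{-\infty}^t1_{T_a}$ satisfies
$\phi_a(a_i)=\Phi(a)_i$ for all $i$.
\item For each $t\in T_a$ there is an index $j(t)$ such that
$|a_i-t|\ge\tau|i-j(t)|/2$ for all $i$.
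\end{enumerate}
\end{lem}

\begin{proof}
Put $x:=\Phi(a)$ and $x_0=a_0=0$. Suppose that $x_{j-1}<x_j$. If $i\ge j$,
we can slightly decrease $x_j,\dots,x_i$ by a common amount without leaving
$\mathcal C$. By minimality, $\sum_{l=j}^i(a_l-v_l-x_l)\ge0$, and so
\begin{align*}
 a_i\ge v_j+x_j+\tau(i-j)/2.
\end{align*}
If $1\le i<j$, we can slightly increase $x_i,\dots,x_{j-1}$. This gives
$\sum_{l=i}^{j-1}(a_l-v_l-x_l)\le0$, and so
\begin{align*}
 a_i\le v_j+x_{j-1}-\tau(j-i)/2.
\end{align*}
The interval $(v_j+x_{j-1},v_j+x_j)$ thus lies in $(a_{j-1},a_j)$ and has
length $x_j-x_{j-1}$. Its points satisfy (2) with $j(t)=j$. Let $T_a$ be the
union of these intervals.
\end{proof}

For a function $g$ on $N$ we write
$|\nabla g|(y):=\limsup_{z\to y}|g(z)-g(y)|/d_N(y,z)$.

\begin{prop}\label{map}
Let $N=\exp\fp\subset\cP_n$ be totally geodesic, where $\fp$ is a linear
space of matrices of rank at most $q$, and $n\ge2q$. For any $t_0,\tau>0$
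there is a Lipschitz map $F:N\to\cS_n$ such that, for every $y\in N$, we
have $|F(y)-\log y|\le2\sqrt q\,(t_0+\tau q)$ and the following.
\begin{enumerate}
\item $\EG|\nabla\langle G,F\rangle|(y)^2\le Cq(1+\tau^{-1}+ne^{-t_0/2})$.
\item If $s>0$, $b\ge q^{1/3}$ and $\tau b\ge1+s/\sqrt q$, then
\begin{align*}
 \EG\sup_{z:\,d_N(y,z)\le s}|\langle G,F(z)-F(y)\rangle|
 \le Cs\sqrt q\,\big(\sqrt b+\sqrt n\,e^{(s-t_0)/4}\big).
\end{align*}
\end{enumerate}
\end{prop}

\begin{proof}
For $y\in N$, the $q$ largest eigenvalues of $\log y$ form a vector
$a(y)\in\mathcal C$, and the other eigenvalues are non-positive. Put
\begin{align*}
 F_+(y):=\phi_{a(y)}(\log y),\qquad F(y):=F_+(y)-F_+(y^{-1}).
\end{align*}
By Lemma \ref{shrink} (1), $F_+(y)$ is within $|v|$ of the positive part of
$\log y$. This gives the bound on $|F-\log|$. Since inversion is an isometry
of $N$, it suffices to prove the other claims for $F_+$.

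Fix $y$, and write $A:=\log y$ and $a:=a(y)$. Choose orthonormal vectors
$u_1,\dots,u_q$ with $Au_i=a_iu_i$, and let $\Pi$ be the projection onto
their span. These choices depend on $y$ only. Given $z\in N$, put
\begin{align*}
 d:=d_N(y,z),\qquad a':=a(z),\qquad A':=A+\sum_i(a_i'-a_i)u_iu_i^T.
\end{align*}
Then $|A'-A|=|a'-a|\le d$, and
\begin{align}\label{split}
 F_+(z)-F_+(y)=\big(\phi_{a'}(\log z)-\phi_{a'}(\log y)\big)
 +\sum_i\big(\phi_{a'}(a_i)-\Phi(a)_i\big)u_iu_i^T.
\end{align}
The last sum has norm at most $|a-a'|+|\Phi(a')-\Phi(a)|\le2d$. In
particular, $F_+$ is $3$-Lipschitz.

\emph{Step 1: differentiation along a geodesic.} The function $\phi_{a'}$ is
a uniform limit of smooth functions $\phi$ with $0\le\phi'\le1_{T_{a'}}$.
Fix such a $\phi$, and let $e^B$ be a point of the unit speed geodesic from
$y$ to $z$. Then $B\in\fp$ and $|B-A'|\le2d$. For $W\in\cS_n$, let
$c\circ W$ be the matrix $(c_{ij}W_{ij})$ in the basis used in (\ref{dk}).
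The derivative of $\langle G,\phi(B)\rangle$ along the geodesic is at most
$|c\circ G|$ in absolute value.

Let $S$ be a maximal $1$-separated subset of $T_{a'}$, and put
$K_t:=e^{-|B-t|/4}$ for $t\in S$, in the sense of functional calculus. We
have $0\le c_{ij}\le2e^{-|\beta_i-\beta_j|/4}$. Moreover, $c_{ij}=0$ unless
the closed interval between $\beta_i$ and $\beta_j$ meets $T_{a'}$. Hence
\begin{align}\label{kernel}
 c_{ij}^2\le C\sum_{t\in S}e^{-|\beta_i-t|/2}e^{-|\beta_j-t|/2}.
\end{align}
Write $G=G_0+G_1$ with $G_0:=\Pi G\Pi$. By (\ref{kernel}),
\begin{align*}
 |c\circ G_0|\le C\Sigma(B),\qquad\text{where}\quad
 \Sigma(B)^2:=\sum_{t\in S}|K_tG_0K_t|^2.
\end{align*}

We turn to $G_1=G(I-\Pi)+(I-\Pi)G\Pi$. If $u$ is a unit vector with
$\Pi u=0$, then
$\langle e^Bu,u\rangle\le e^d\langle e^Au,u\rangle\le e^d$. Thus
\begin{align*}
 |K_tu|^2\le\langle e^{(B-t)/2}u,u\rangle
 \le\langle e^{B-t}u,u\rangle^{1/2}\le e^{(d-t)/2},
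\end{align*}
and so $\|K_tG_1K_t\|\le2\|G\|e^{(d-t)/4}$. Now $c_{ij}=0$ unless $\beta_i$
or $\beta_j$ is positive, and $B$ has at most $q$ positive eigenvalues. Up
to a factor $2$, we may therefore sum over $q$ columns only. Using
(\ref{kernel}) and $S\subset(t_0,\infty)$, we get
\begin{align*}
 |c\circ G_1|^2\le Cq\sum_{t\in S}\|K_tG_1K_t\|^2
 \le Cq\|G\|^2e^{(d-t_0)/2}.
\end{align*}
These bounds do not depend on $\phi$. Integrating them and using
(\ref{split}), we obtain
\begin{align}\label{master}
 |\langle G,F_+(z)-F_+(y)\rangle|
 \le Cd\Big(D+\sqrt q\,\|G\|e^{(d-t_0)/4}+\sup_B\Sigma(B)\Big),
\end{align}
where $D^2:=\sum_i\langle Gu_i,u_i\rangle^2$. We have $\EG D^2=q$, and it is
standard that $\EG\|G\|^2\le Cn$. It remains to estimate $\Sigma(B)$.

\emph{Step 2: proof of $(1)$.} Fix $G$ and let $z\to y$. The cardinality of
$S$ stays bounded and $|B-A'|\le2d$. Hence replacing $B$ by $A'$ in the
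definition of $K_t$ changes $\Sigma$ by $o(1)$, uniformly in $B$. By Lemma
\ref{shrink} (2), $|a_i'-t|+|a_l'-t|\ge\tau|i-l|/2$ for $t\in S$. Since $S$
is $1$-separated,
\begin{align*}
 \Sigma(A')^2&=\sum_{i,l}\langle Gu_i,u_l\rangle^2
 \sum_{t\in S}e^{-(|a_i'-t|+|a_l'-t|)/2}
 \le C\sum_{i,l}\langle Gu_i,u_l\rangle^2e^{-\tau|i-l|/8}.
\end{align*}
The right-hand side does not depend on $z$, and its expectation is at most
$Cq(1+\tau^{-1})$. Together with (\ref{master}), this proves (1).

\emph{Step 3: proof of $(2)$.} For an interval $J\subset\{1,\dots,q\}$, let
$\Pi_J$ be the projection onto the span of $\{u_i\}_{i\in J}$. Put
\begin{align*}
 \Lambda:=\max_J\frac{\|\Pi_JG\Pi_J\|}{\sqrt{\#J+b}},
\end{align*}
which does not depend on $z$. There are at most $q^2$ quotients. Each has
mean at most $C$ and is a $b^{-1/2}$-Lipschitz function of $G$. Since
$\log q\le3b$, Gaussian concentration gives $\EG\Lambda\le C$.

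Let $d\le s$ and fix $t\in S$. For $\nu\ge0$, let $\Pi_\nu$ be the
projection belonging to $J=\{i\mid|i-j(t)|<2^\nu b\}$. Put $\Pi_{-1}:=0$ and
$\Delta_\nu:=\Pi_\nu-\Pi_{\nu-1}$. Then
$\|\Pi_\nu G\Pi_\nu\|\le2\Lambda\sqrt{2^\nu b}$, and by telescoping
\begin{align*}
 G_0=\sum_{\nu\ge0}(\Delta_\nu G\Pi_\nu+\Pi_{\nu-1}G\Delta_\nu).
\end{align*}
For $\nu\ge1$, Lemma \ref{shrink} (2) shows that the eigenvalues of $A'-t$
on the range of $\Delta_\nu$ have modulus at least $2^{\nu-2}\tau b$.
Therefore
\begin{align*}
 |K_tG_0K_t|\le4\Lambda\sum_{\nu\ge0}\sqrt{2^\nu b}\,|\Delta_\nu K_t|
 \le C\Lambda\sqrt b\,\Big(|\Pi K_t|+\frac{|\Pi(A'-t)K_t|}{\tau b}\Big).
\end{align*}
As $S$ is $1$-separated, $\sum_tK_t^2\le CI$ and
$\sum_t(B-t)^2K_t^2\le CI$. Writing $A'-t=(B-t)+(A'-B)$, we deduce that
\begin{align*}
 \sum_t|\Pi K_t|^2\le Cq,\qquad\sum_t|\Pi(A'-t)K_t|^2\le C(q+s^2).
\end{align*}
Since $\tau b\ge1+s/\sqrt q$, it follows that
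$\Sigma(B)\le C\Lambda\sqrt{bq}$ for all $z$ and $B$ under consideration.
Together with (\ref{master}), this proves (2).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmB}]
Suppose that $N$ is one of the exceptions in Lemma \ref{model}, or that
$\sigma\sqrt{m/k}\le1$. Then $\sigma\sqrt m\le CR_{m,k}(\sigma)$, and
(\ref{flat}) proves both parts.

In the remaining case, $R_{m,k}(\sigma)\ge\sqrt k\log2$. Considering
$\sigma\sqrt k\le1$ and $\sigma\sqrt k\ge1$ separately, we see that
\begin{align}\label{absorb}
 \sigma^{2/3}k^{5/6}\le CR_{m,k}(\sigma).
\end{align}
We may take $N=\exp\fp$ as in Lemma \ref{model} (1). By homogeneity, we may
also assume that $\E(f)=I$.

(1) Put $s:=20\sigma$ and $\ell:=1+s/\sqrt q$, and choose
\begin{align*}
 b:=(\ell q/s)^{2/3}\ge q^{1/3},\qquad\tau:=\ell/b,\qquad
 t_0:=s+4\log(1+s\sqrt n).
\end{align*}
Then $s\sqrt n\,e^{(s-t_0)/4}\le\log(1+s\sqrt n)$ and
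\begin{align*}
 \tau q=s\sqrt b=(\ell s^2q)^{1/3}\le s^{2/3}q^{1/3}+sq^{1/6}.
\end{align*}
By Lemma \ref{local} and Proposition \ref{map} (2), a median of $\rho$ is at
most
\begin{align*}
 C\sqrt q\,\big(\log(1+s\sqrt n)+s^{2/3}q^{1/3}+sq^{1/6}\big).
\end{align*}
This proves (1), in view of $q\le Ck$, $n\le Cm/k$ and (\ref{absorb}). If
$\sigma\le\sqrt k$, then $\sigma k^{2/3}$ is at most the last term of
$R_{m,k}(\sigma)$.

(2) Apply the Poincar\'e inequality on $M$ to the Lipschitz function
$\langle G,F\circ f\rangle$, and average over $G$. By Proposition \ref{map}
(1),
\begin{align*}
 \int_M\Big|F\circ f-\int_MF\circ f\,d\mu_M\Big|^2d\mu_M
 \le C\sigma^2q(1+\tau^{-1}+ne^{-t_0/2}).
\end{align*}
Since $Y=\log f$ has mean zero, we get
\begin{align*}
 \|\rho\|_{L^2(\mu_M)}\le C\sqrt q\,\big(t_0+\tau q+\sigma
 +\sigma\tau^{-1/2}+\sigma\sqrt n\,e^{-t_0/4}\big).
\end{align*}
Take $\tau:=(\sigma/q)^{2/3}$ and $t_0:=4\log(1+\sigma\sqrt n)$. By
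(\ref{absorb}), the right-hand side is at most $CR_{m,k}(\sigma)$. This also
bounds the medians of $\rho$.
\end{proof}

\subsection{Sharpness}

Let $X_{ij}$ be the left-invariant vector field on $SO(n)$ that generates
the rotations of the $(i,j)$-plane with unit angular speed. The
\emph{standard metric} is the one in which $\{X_{ij}\}_{i<j}$ is
orthonormal. We use the following known results.

First, the round sphere of dimension $d\ge1$ and radius $\sigma\sqrt d$
satisfies $LS(\sigma)$. For $n\ge3$, the standard metric on $SO(n)$ has
Ricci curvature $(n-2)/2$, and so it satisfies $LS(\sqrt{2/(n-2)})$. See
\cite[Section 5.7]{bgl}.

Second, Busemann's intersection inequality (\cite{busemann}; see
\cite{petty,gardner} for non-convex sets) says that, among star bodies
$K\subset\R^d$ of a given volume, the centered ball maximizes
$\int_{\mathbb S^{d-1}}\mathrm{vol}_{d-1}(K\cap u^\perp)^d\,du$. For a
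positive continuous function $g$ on $\mathbb S^{d-1}$, let $\mathcal Rg(u)$
be its mean over $\mathbb S^{d-1}\cap u^\perp$. Taking the body with radial
function $g^{1/(d-1)}$, we get
\begin{align}\label{busemann}
 \|\mathcal Rg\|_{L^d}\le\|g\|_{L^{d/(d-1)}}
\end{align}
with respect to the uniform probability measure.

In the next proof, the passage from (\ref{busemann}) to entropy is the
duality of Carlen and Cordero-Erausquin \cite{cce}. The induction on the
length of an interval is in the spirit of Lu and Yau \cite{luyau}.

\begin{prop}\label{band}
Let $3\le b\le n$ be integers. Every smooth positive probability density
$\psi$ with respect to the Haar measure of $SO(n)$ satisfies
\begin{align*}
 \Ent(\psi)\le\frac{6n^2}{b^3}\,\mathcal I,\qquad\text{where}\quad
 \mathcal I:=\sum_{0<j-i<b}\int\frac{(X_{ij}\psi)^2}\psi.
\end{align*}
\end{prop}

\begin{proof}
For an interval $J=[i,j]$ of indices, let $SO(J)$ be the subgroup acting on
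these coordinates. Put
\begin{align*}
 \psi_J(U):=\int_{SO(J)}\psi(UV)\,dV,\qquad
 h(i,j):=\Ent(\psi)-\Ent(\psi_J).
\end{align*}
Then $h(1,n)=\Ent(\psi)$. Define
\begin{align*}
 L(i,j)&:=h(i,j)-h(i+1,j),\\
 R(i,j)&:=h(i,j)-h(i,j-1),\\
 w(i,j)&:=L(i,j)-L(i,j-1)=R(i,j)-R(i+1,j).
\end{align*}

Let $J=[i,j]$ have $d\ge3$ elements. Choose $U$ with density $\psi_J$, and
then $V\in SO(J)$ with density $\psi(UV)/\psi_J(U)$. Let
$\xi,\xi'\in\mathbb S^{d-1}$ be the first and last columns of $V$. Given
$U$, consider the relative entropies of $\xi$, of $\xi'$ and of $(\xi,\xi')$
with respect to their laws under the Haar measure. Their means over $U$ are
$L(i,j)$, $R(i,j)$ and $h(i,j)-h(i+1,j-1)$, respectively. In particular,
$L,R\ge0$.

Let $g$ and $g'$ be the conditional densities of $\xi$ and $\xi'$, raised to
the power $(d-1)/d$. By H\"older's inequality and (\ref{busemann}), the Haar
mean of $g(\xi)g'(\xi')$ is $\int g\,\mathcal Rg'\le1$. By the variational
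formula for entropy, the relative entropy of $(\xi,\xi')$ is then at least
the conditional expectation of $\log(g(\xi)g'(\xi'))$. Averaging over $U$,
we get
\begin{align*}
 \frac{d-1}d\big(L(i,j)+R(i,j)\big)\le h(i,j)-h(i+1,j-1).
\end{align*}
Put $Q:=L(i,j-1)+R(i+1,j)$. Then $L(i,j)+R(i,j)=Q+2w(i,j)$, and the
right-hand side equals $Q+w(i,j)$. The inequality thus becomes
\begin{align}\label{step}
 (d-2)\,w(i,j)\le L(i,j-1)+R(i+1,j).
\end{align}

Let $\Theta_d$ and $W_d$ be the sums of $L+R$ and of $w$, respectively, over
all intervals with $d$ elements. For $d>b$, (\ref{step}) gives
\begin{align*}
 W_d\le\frac{\Theta_{d-1}}{d-2},\qquad
 \Theta_d\le\Theta_{d-1}+2W_d\le\frac d{d-2}\,\Theta_{d-1}.
\end{align*}
So $\Theta_d/(d(d-1))$ is non-increasing for $d\ge b$, and
$W_d\le(d-1)\Theta_b/(b(b-1))$ for $d>b$. We have
$h(1,n)=h(1,b)+\sum_{j>b}R(1,j)$ and
$R(1,j)=R(j-b+1,j)+\sum_{i\le j-b}w(i,j)$. Hence
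\begin{align}\label{total}
 \Ent(\psi)\le h(1,b)+\Theta_b+\sum_{d=b+1}^nW_d
 \le h(1,b)+\frac{n(n-1)}{b(b-1)}\,\Theta_b.
\end{align}

The logarithmic Sobolev inequality of $SO(b)$, applied on each coset, gives
$h(1,b)\le\mathcal I/(b-2)$. Next let $[i,j]$ have $b$ elements, and put
$J':=[i+1,j]$. The logarithmic Sobolev inequality of $\mathbb S^{b-1}$,
applied to the density of $\xi$, gives
\begin{align*}
 2(b-1)L(i,j)\le\sum_{l\in J'}\int\frac{(X_{il}\psi_{J'})^2}{\psi_{J'}}
 \le\sum_{l\in J'}\int\frac{(X_{il}\psi)^2}\psi.
\end{align*}
The second inequality holds because the last expression is convex in $\psi$
and invariant under right translations by $SO(J')$. The same argument
applies to $R(i,j)$. Summing over the intervals, we get
$\Theta_b\le\mathcal I/(b-1)$. The right-hand side of (\ref{total}) is
therefore at most $(3/b+9n^2/(4b^3))\,\mathcal I\le6n^2b^{-3}\mathcal I$.
\end{proof}

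\begin{proof}[Proof of Theorem \ref{thmC}]
(1) Let $f$ be the inclusion of a geodesic sphere of radius
$\kappa^{-1}\arsinh(\kappa\sigma\sqrt{m-1})$. With its induced metric, this
is a round sphere of radius $\sigma\sqrt{m-1}$, so it satisfies
$LS(\sigma)$. The expectation of $f$ is the center. The claim follows
because $\arsinh$ is $1$-Lipschitz.

(2) It suffices to give an example for each of the three terms of
$R_{m,k}(\sigma)$.

\emph{The first term.} If $k\ge2$, take a sphere of radius
$\sigma\sqrt{k-1}$ in a $k$-dimensional flat. If $k=1$, project a circle of
radius $\sigma$ onto a line, and identify the line with a geodesic. Both
maps satisfy $d_N(f,\E(f))\ge\sigma\sqrt{k/2}$ on a set of measure at least
$1/2$. This also settles the exceptions in Lemma \ref{model}, for which
$R_{m,k}(\sigma)\le C\sigma$.

For the other terms we use orbits $U\mapsto Ue^HU^T$. Let $H$ have
eigenvalues $h_i$, and let $\Omega$ be skew-symmetric, with entries
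$\Omega_{ij}$ in an eigenbasis of $H$. The image of the tangent vector
$U\Omega$ has squared length
\begin{align}\label{orbit}
 \big|e^{-H/2}[\Omega,e^H]e^{-H/2}\big|^2
 =\sum_{i,j}4\sinh^2\Big(\frac{h_i-h_j}2\Big)\Omega_{ij}^2.
\end{align}

\emph{The third term.} If $k\le2$ or $\sigma\ge k$, this term is at most
$\sqrt2$ times the first. Otherwise, choose an integer $b\in[3,k]$ within a
factor $3$ of $\min\{k,(k/\sigma)^{2/3}\}$, and put
\begin{align*}
 \varepsilon:=\min\Big\{\frac1b,\frac{\sigma\sqrt b}{6k}\Big\},\qquad
 H:=\varepsilon\,\mathrm{diag}\Big(i-\frac{k+1}2\Big)_{i=1}^k.
\end{align*}
By Lemma \ref{model} (2), we may take $\{P\in\cP_k\mid\det P=1\}$ as the
target. Let $f(U):=Ue^HU^T$, and let $M$ be $SO(k)$ with the metric pulled
back by $f$. By (\ref{orbit}), this is a left-invariant Riemannian metric in
which the $X_{ij}$, $i<j$, are orthogonal and have squared lengths
$8\sinh^2(\varepsilon(j-i)/2)$. So $\mu_M$ is the Haar measure, and $f$ is
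$1$-Lipschitz.

For $j-i<b$ these squared lengths are at most $3\varepsilon^2b^2$, because
$\varepsilon b\le1$. Proposition \ref{band} gives
\begin{align*}
 \Ent(\psi)\le\frac{18k^2\varepsilon^2}b
 \int_M\frac{|\nabla\psi|^2}\psi\,d\mu_M,
\end{align*}
so $M$ satisfies $LS(\sigma)$. Since $H$ has trace zero, the Haar mean of
$UHU^T$ vanishes, and $\E(f)=I$. Thus, everywhere on $M$,
\begin{align*}
 d(f,\E(f))=|H|\ge c\varepsilon k^{3/2}
 \ge c\min\{\sigma k,\sigma^{2/3}k^{5/6}\}.
\end{align*}

\emph{The second term.} If $m\le Ck^2$, this term is at most a constant
times the third, because $\log(1+x)\le C\min\{x,x^{2/3}\}$. Otherwise, by
Lemma \ref{model} (3), we may take $SO_0(k,l)\cap\cP_{k+l}$ as the target.
Let $M$ be $SO(l)$, with the standard lengths multiplied by
$\sigma\sqrt{(l-2)/2}$. Then $M$ satisfies $LS(\sigma)$. Let $U_k$ consist
of the first $k$ columns of $U$, and put
\begin{align*}
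 f(U):=\exp\begin{pmatrix}0&tU_k^T\\tU_k&0\end{pmatrix},\qquad
 t:=\arsinh\frac{\sigma\sqrt{l-2}}4.
\end{align*}
This is an orbit of $SO(l)\subset SO(k+l)$, and all $h_i$ lie in
$\{-t,0,t\}$. By (\ref{orbit}), $f$ is $(\sqrt8\sinh t)$-Lipschitz for the
standard metric, and hence $1$-Lipschitz on $M$. As $U_k$ has mean zero,
$\E(f)=I$. Finally,
$d(f,\E(f))=t\sqrt{2k}\ge c\sqrt k\log(1+\sigma\sqrt{m/k})$.
\end{proof}

\section{Applications and remarks}\label{sec4}

We first determine the best right-hand side of (\ref{gromov}), up to a
universal factor, for every Hadamard manifold that is a symmetric space.
Such a manifold has the form $N=\R^{m_0}\times N_1\times\dots\times N_j$,
where each $N_i$ is irreducible of non-compact type. Let $N_i$ have
dimension $m_i$, rank $k_i$ and minimal curvature $-\kappa_i^2$.

\begin{cor}\label{product}
Let $\sigma>0$. Consider all closed manifolds $M$ with
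$\lambda_1(M)\ge\sigma^{-2}$ and all $1$-Lipschitz maps $f:M\to N$. The
supremum of $\int_Md_N(f,\E(f))^2d\mu_M$ lies between $c$ and $C$ times
\begin{align*}
 m_0\sigma^2+\sum_{i=1}^j\kappa_i^{-2}R_{m_i,k_i}(\kappa_i\sigma)^2.
\end{align*}
The same holds if $M$ is required to satisfy $LS(\sigma)$.
\end{cor}

\begin{proof}
The components of $f$ are $1$-Lipschitz, and the expectation is computed
componentwise. The upper bound therefore follows from (\ref{flat}) and from
Theorem \ref{thmB} (2), rescaled. For the lower bound, take the product of
the rescaled examples of Theorem \ref{thmC} (2) and of $m_0$ circles of
radius $\sigma$, each projected onto a line. The product map is
$1$-Lipschitz, and $LS(\sigma)$ is stable under Riemannian products
(\cite[Section 5.2]{ledoux}).
\end{proof}

\begin{rem}\label{compare}
Assume (\ref{conc}) with $p\in\{1,2\}$, and put
$\sigma^2:=2C_X\Gamma(1+2/p)c_X^{-2/p}$. For $r\ge28\sigma\sqrt m$, Theorem
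\ref{thmA} with $\kappa=0$ bounds the left-hand side of (\ref{funano}) by
$C_Xe^{-c_X(3r/4)^p}$. For smaller $r$, the quantity $c_Xr^p/m^{p/2}$ is
bounded in terms of $C_X$. This recovers (\ref{funano}), with a larger $A$.

The estimates of \cite{funano,ledole,vh} apply equally to the identity map
of Gaussian space, so they cannot give a radius of order less than
$\sqrt m$. For fixed concentration constants, they give the order $n$ for
the target $SL(n,\R)/SO(n)$. By Corollary \ref{cor}, the true order is
$n^{5/6}$. Maps into a single flat reach only the order $n^{1/2}$.
\end{rem}

\begin{rem}\label{gap}
Theorem \ref{thmB} (2) is sharp up to a universal factor for all $\sigma$.
Theorem \ref{thmB} (1) is sharp in this sense when $\sigma\le\sqrt k$. For
$\sigma>\sqrt k$, its radius exceeds the lower bound of Theorem \ref{thmC}
by a factor of at most $Ck^{1/6}$. We do not know whether the term
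$\sigma k^{2/3}$ is needed when only $\sigma_X$ is controlled.
\end{rem}

\end{document}
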